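# Stage-Aggregation Rates in Multistage Stochastic Programming with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex multistage stochastic program driven by a Markov martingale is bounded from above if observations are delayed to a coarse time grid, and from below if they are advanced. We ask how many grid points are needed to bring the two bounds within $\varepsilon$ of each other. We assume deterministic constraints, costs that are concave and Lipschitz in the data, and $d$-dimensional data of bounded total variance. For independent increments and $d\ge2$, the worst-case answer is $\varepsilon^{-1-d/2}$ up to logarithmic factors, whatever the numbers of stages and decision variables. For $d=1$ the same holds if the individual increments are sufficiently small. If the increments are independent and identically distributed, a graded grid with $O(1/\varepsilon)$ points suffices in every dimension. For general Markov martingales, a fixed fraction of all stages may have to be retained.

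**Key words.** stochastic programming, stage-aggregation, bounds, convergence rates, value of information

## 1 Introduction

Planning models in energy and finance often have thousands of decision stages, whereas a scenario tree can branch only a few times. One therefore selects a small set of dates at which new data enter the model. Since the size of the tree is exponential in the number of these dates, it matters how many are needed and where they should be placed.

Aggregation bounds for linear stochastic programs go back to Birge [3] and Wright [19]; see [16] for a survey of bounding methods. Our starting point is the scheme of Kuhn [12] for convex programs with Markov-martingale data. Between two grid dates, the decision maker either works with the previous observation or is shown the next one. The first convention gives an upper bound on the minimal expected cost, and the second gives a lower bound. The distance between them is not estimated in [12]. In a continuous-time setting, Kuhn [13] proves that it tends to zero under refinement.

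Rates are known for related approximations. For controlled diffusions, piecewise constant policies have an error of order $1/6$ in the time step [11], later improved to $1/4$ [9]. These results rely on a state equation whose coefficients are regular in space and time. Partially adaptive models [2, 10, 18] limit the number of revisions of a plan, and they quantify or minimize the resulting loss on a given scenario tree. We are not aware of earlier matching bounds on the number of dates required by the scheme of [12].

This article provides such bounds when randomness enters only the objective. Decisions may have any dimension and may be coupled across time by arbitrary deterministic convex constraints. No regularity in time is assumed. We normalize both the Lipschitz constant of the costs in the data and the total variance of the data to at most one. For grids with $S$ blocks, the findings are as follows.

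1. If the increments are independent and identically distributed, a cubically graded grid has gap at most $14/S$ in every dimension. This order is optimal, and equidistant grids can have a gap of order $S^{-1/2}$ (Sect. 3.2).
2. If the increments are independent and $d\ge2$, dividing the variance evenly among the blocks gives a gap of order $S^{-2/(d+2)}$ up to logarithms (theorem 4.3). For $d=1$ the same exponent is attained by an adapted grid, provided the individual increments are small (theorem 4.4).
3. For independent increments, the exponent $2/(d+2)$ cannot be improved in any dimension, even by a grid chosen with knowledge of the costs (theorem 5.1).
4. For Markov martingales there is no rate independent of the horizon, even if $d=1$ (theorem 5.2).

Items 2 and 3 are the main result. They show that a time-dependent distribution of the increments is enough to subject the *number of stages* to a curse of dimensionality.

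The upper estimates come from simulation. A decision maker with late information produces a fictitious path that runs ahead of the observations, and applies a foresighted strategy to it. Comparing information structures by simulation is Blackwell's idea [4]. It was extended to sequential experiments in [8] and used to price additional observations in [14], and couplings that respect time also underlie the nested distance [17]. Our task is to construct the fictitious path when every increment has a different distribution. We reduce this to a transport problem with a barycentric cost in the sense of [7], in which mass moves only forward in time.

Section 2 formulates the problem. Section 3 establishes the simulation principle and treats identically distributed increments, while Sect. 4 treats general independent increments. Section 5 contains the negative results, and Sect. 6 concludes. Appendix A proves the geometric inequality that determines the exponent.

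## 2 Problem Formulation

Decisions $x_t\in\mathbb R^{n_t}$ are taken at stages $t=0,\dots,T$, and we write $x^t=(x_0,\dots,x_t)$. The decision path must lie in a nonempty compact convex set $K$. The data process $\eta$ takes values in $\mathbb R^d$, starts at $\eta_0=0$, and generates the filtration $(\mathcal F^t)$. The optimal value is
$$V=\inf\Big\{E\sum_t c_t(x^t,\eta_t):\ x\in K\text{ a.s.},\ x_t\text{ is }\mathcal F^t\text{-measurable}\Big\}.$$
With $|\cdot|$ denoting the Euclidean norm, the following conditions are in force throughout.

**(C1)** Each $c_t$ is continuous, convex in $x^t$, and concave in $\eta_t$.

**(C2)** For all $x\in K$ and all paths $y,y'$ in $\mathbb R^d$,
$$\Big|\sum_t c_t(x^t,y_t)-\sum_t c_t(x^t,y'_t)\Big|\le\max_t|y_t-y'_t|.$$

**(C3)** $\eta$ is a Markov martingale with $E|\eta_T|^2\le1$.

Other Lipschitz constants and variances are covered by scaling.

A *grid* is a set $\Gamma\subset\{0,\dots,T\}$ containing $0$ and $T$. Its *blocks* are the intervals $(t,t']$ between consecutive grid points. The *variance* of an interval $(t,t']$ is $E|\eta_{t'}-\eta_t|^2$, which is additive over adjacent intervals. Let ${\downarrow}t$ be the last grid point not after $t$, and ${\uparrow}t$ the first one not before $t$. Put
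$$V^\downarrow(\Gamma)=\inf\Big\{E\sum_t c_t(x^t,\eta_{\downarrow t}):\ x\in K\text{ a.s.},\ x_t\text{ is }\mathcal F^{\downarrow t}\text{-measurable}\Big\},$$
and define $V^\uparrow(\Gamma)$ in the same way with ${\uparrow}t$. These are the aggregated problems of [12, Sect. 5], with the deterministic constraints enforced pathwise in both.

We need two facts from [12]. First, the conditional Jensen inequality gives $V^\uparrow(\Gamma)\le V\le V^\downarrow(\Gamma)$. Second, both aggregated problems may be restricted to strategies that depend only on $(\eta_u)_{u\in\Gamma}$. Indeed, conditioning on these observations keeps a strategy in $K$ and does not increase its cost, while the Markov property preserves the measurability requirements. Our object of study is
$$\operatorname{gap}(\Gamma)=V^\downarrow(\Gamma)-V^\uparrow(\Gamma).$$

Random constraints are excluded because they rule out estimates that are uniform in $T$. For example, minimize $T^{-1}E\sum_tx_t$ subject to $x_t\ge\xi_t$, where $\xi$ is a symmetric random walk with steps $\pm T^{-1/2}$. The optimal value is zero. Inside a block of length $n$, the upper problem of [12] requires $x_t\ge\xi_{\downarrow t}+nT^{-1/2}$. With $S$ blocks, its value is therefore at least $T^{1/2}/S-T^{-1/2}$.

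From now on we set
$$p=1+d/2,$$
and $C$ denotes constants depending only on $d$. We will repeatedly use *greedy cutting*: a finite sequence of nonnegative weights with sum $w$ can be cut into at most $2w/h+1$ intervals, each of which is a singleton or has weight at most $h$. To see this, take maximal such intervals from left to right. Any two consecutive ones together weigh more than $h$.

## 3 Gap Estimates Based on Simulation

### 3.1 Forerunners

**Definition 3.1 (Forerunner).** *A forerunner for $\Gamma$ is a process $\eta'=(\eta'_u)_{u\in\Gamma}$ with the law of $(\eta_u)_{u\in\Gamma}$ and the following property. There is a random seed $U$, independent of $\eta$, such that for every $t$ the values $\eta'_u$, $u\le{\uparrow}t$, are functions of $U$ and $\eta_0,\dots,\eta_{\downarrow t}$. Its bias is*
$$B=E(\eta_T\mid\eta')-\eta'_T.$$

A forerunner of small bias need not be pathwise close to $\eta$. By concavity of the costs, only the bias matters.

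**Proposition 3.2.** *For every forerunner we have $\operatorname{gap}(\Gamma)\le2\|B\|_{L^2}$. If $E|B|\le\beta$ with $0<\beta\le2$, we also have*
$$\operatorname{gap}(\Gamma)\le2\beta\big(1+\log(2/\beta)\big).$$

*Proof.* Let $(\mathcal F'_u)_{u\in\Gamma}$ be the filtration of $\eta'$, and put $M_u=E(B\mid\mathcal F'_u)$. Both $\eta$ and $\eta'$ are martingales, and $\mathcal F'_{\uparrow t}\subset\sigma(U)\vee\mathcal F^{\downarrow t}$. Hence
$$E(\eta_{\downarrow t}\mid\mathcal F'_{\uparrow t})=E(\eta_T\mid\mathcal F'_{\uparrow t})=\eta'_{\uparrow t}+M_{\uparrow t}.$$
Take a strategy for $V^\uparrow$ that depends only on grid observations, and let $x$ result from applying it to $\eta'$. For almost every value of $U$, this $x$ is feasible for $V^\downarrow$. By Jensen's inequality and (C2),
$$V^\downarrow\le E\sum_tc_t(x^t,\eta_{\downarrow t})\le E\sum_tc_t(x^t,\eta'_{\uparrow t}+M_{\uparrow t})\le E\sum_tc_t(x^t,\eta'_{\uparrow t})+E\max_u|M_u|.$$
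Thus $\operatorname{gap}(\Gamma)\le E\max_u|M_u|$, and the first claim follows from Doob's $L^2$ inequality. Since $\|B\|_{L^2}\le2$, Doob's weak inequalities give
$$P(\max_u|M_u|>a)\le\min\{1,\beta/a,4/a^2\}.$$
Integration over $a$ proves the second claim. □

### 3.2 Identically Distributed Increments

When all increments have the same law, old increments can be replayed at later dates. The required head start is built up gradually, by inserting artificial increments at random positions.

**Theorem 3.3.** *If the increments of $\eta$ are independent and identically distributed, then for all $d$, $T$ and $S\ge1$ the grid*
$$\Gamma=\{\lceil T(s/S)^3\rceil:\ s=0,\dots,S\}$$
*satisfies $\operatorname{gap}(\Gamma)\le14/S$.*

*Proof.* Put $\theta=6/S$ and $\varphi(t)=\min\{t,\theta T^{1/3}t^{2/3}\}$. Let $A_t=\lfloor U_0+\varphi(t)\rfloor$, where $U_0$ is uniform on $[0,1)$ and independent of $\eta$. Then $A_t-A_{t-1}\in\{0,1\}$ has mean $\pi_t=\varphi(t)-\varphi(t-1)$.

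If $A_t>A_{t-1}$, let $Z'_t$ be a fresh independent sample of an increment. Otherwise let $Z'_t$ be increment number $t-A_t$ of $\eta$. No increment is used twice. Therefore $Z'$ has the law of the increment sequence and is independent of $U_0$. Let $\eta'$ consist of its partial sums at the grid points.

Consider a block $(t,t']$ of length at least two, ending at the grid point with index $s$. Then
$$t'-t\le2(t'-t-1)\le6Ts^2/S^3\le\theta T^{1/3}(t')^{2/3}.$$
Hence $t'-t\le\lfloor\varphi(t')\rfloor\le A_{t'}$, so that $Z'_1,\dots,Z'_{t'}$ use true increments only up to time $t$. This shows that $\eta'$ is a forerunner.

The unused true increments have conditional mean zero. Consequently,
$$E(\eta_T\mid Z')-\eta'_T=-\sum_t\pi_tZ'_t,\qquad E|B|^2\le\frac1T\int_0^T\varphi'(t)^2\,dt.$$
The last expression equals $\theta^3+\frac43\theta^2(1-\theta)$ if $\theta\le1$, and it equals $1$ otherwise. In both cases it is at most $\frac43\theta^2$. Proposition 3.2 gives $\operatorname{gap}(\Gamma)\le4\theta/\sqrt3\le14/S$. □

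Two examples show that neither the order nor the grading is an artifact. Both have $d=1$, Gaussian increments of variance $1/T$, and decisions $|x_t|\le1$. For the costs $c_t=x_t\eta_t/T$, $t\ge1$, every grid with $S$ blocks satisfies
$$\operatorname{gap}(\Gamma)=\sqrt{2/\pi}\;T^{-3/2}\sum_{(t,t']}(t'-t-1)(\sqrt{t'}-\sqrt t)\ge\frac1{\sqrt{2\pi}}\Big(\frac1S-\frac1T\Big).$$
If instead $T=2S$ and the only cost is $x_1\eta_1$, then the equidistant grid has gap $E|\eta_2|=\sqrt{2/(\pi S)}$.

## 4 Independent Increments

In this section the increments are independent, with arbitrary distributions. An old increment can then no longer simply be replayed. It has to be converted into an increment with a different law.

### 4.1 Transport Plans

Fix $n$ disjoint time intervals, called *pieces*, and number them chronologically. Let $\Pi$ be a partition of $\{1,\dots,n\}$ into intervals, called *cells*. Cells are also numbered chronologically, and $s(j)$ is the cell containing piece $j$. A grid is *compatible* with $\Pi$ if each block is either the union of the pieces in one cell or a single step outside all pieces.

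Fix $N\ge\max\{n,3\}$, and let $Y_j$ be the increment of $\eta$ over piece $j$. By conditioning $Y_j$ on a sufficiently fine finite partition of its range, we obtain finitely valued $Z_j$ with
$$\sum_jE|Y_j-Z_j|\le1/N.\tag{4.1}$$
The laws $\mu_j$ of the $Z_j$ have mean zero, and their second moments sum to at most one.

A *type* is a pair $\tau=(j,z)$ with $\mu(\tau):=\mu_j(\{z\})>0$. Similarly we write $\tau'=(j',z')$. A *plan* is a matrix $\gamma\ge0$ such that
$$\sum_{\tau'}\gamma(\tau,\tau')\le\mu(\tau),\qquad\sum_\tau\gamma(\tau,\tau')\le\mu(\tau'),\qquad\gamma(\tau,\tau')=0\ \text{ unless }s(j)<s(j').$$
Its *error* is the function
$$e_\gamma(\tau')=\frac1{\mu(\tau')}\sum_\tau\gamma(\tau,\tau')\,z-z'.$$
We measure errors in the norm
$$\|e\|=\min\Big\{\|e'\|_{L^2(\mu)}+\|e''\|_{L^1(\mu)}:\ e=e'+e'',\ \int e'(j,\cdot)\,d\mu_j=0\text{ for all }j\Big\},$$
and we set $\delta(\Pi)=\min_\gamma\|e_\gamma\|$. The plan $\gamma=0$ shows that $\delta(\Pi)\le1$.

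**Proposition 4.1.** *Every grid compatible with $\Pi$ satisfies*
$$\operatorname{gap}(\Gamma)\le C\big(\delta(\Pi)+1/N\big)\log^2N.$$

*Proof.* Let $\gamma$ be an optimal plan, let $e=e'+e''$ be an optimal decomposition of its error, and put $\lambda=2\log N$.

*Construction.* We move tokens through bins $1,\dots,n,\infty$. Each token carries a *face value* and an *old value*. Initially, independently for each type $\tau'$, bin $j'$ receives a Poisson number of tokens with face value $z'$ and old value $0$. The mean of this number is $\lambda(\mu(\tau')-\sum_\tau\gamma(\tau,\tau'))$. Round $j=1,\dots,n$ consists of two operations, each using fresh randomness.

(a) Let $\nu_j$ be the number of tokens in bin $j$. If $\nu_j>0$, pick one uniformly, call its face value $Z'_j$, and overwrite that value by $Z_j$. If $\nu_j=0$, draw $Z'_j$ independently from $\mu_j$.

(b) Move all tokens of bin $j$ independently. A token with face value $z$ records $z$ as its old value. With probability $\gamma((j,z),\tau')/\mu(j,z)$ it enters bin $j'$ with face value $z'$. With the remaining probability it enters bin $\infty$ with face value $0$.

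Bin $j$ receives tokens only from earlier cells. Hence $Z'_j$ depends only on the auxiliary randomness and on the $Z_i$ with $s(i)<s(j)$.

*Distribution.* Count the tokens by bin, face value and old value. We claim that before round $j$ the counts in bins $j,\dots,n,\infty$ are Poisson, that $Z'_i$ has law $\mu_i$ for $i<j$, and that all these variables are independent. Moreover, each completed round $i$ has sent an expected number $\lambda\gamma((i,z),\tau')$ of tokens from type $(i,z)$ to type $\tau'$.

This is true initially. If it holds before round $j$, then bin $j$ has an expected number $\lambda\mu(j,z)$ of tokens with face value $z$. Thus $\nu_j$ is Poisson with mean $\lambda$, and given $\nu_j$ the face values are an independent sample from $\mu_j$. Operation (a) replaces one member of this sample by an independent copy. The law of the sample is unchanged, and

$(*)$ $Z'_j$ has law $\mu_j$ and is jointly independent of $\nu_j$, the new face values, the later bins, and $Z'_1,\dots,Z'_{j-1}$.

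Poisson splitting and superposition now give the claim after operation (b). In particular, $Z'=(Z'_1,\dots,Z'_n)$ has the law of $(Z_1,\dots,Z_n)$ and is independent of the final content of bin $\infty$.

*Accounting.* Let $F_j$ and $O_j$ be the sums of the face values and of the old values in bin $j$ before round $j$. Let $O_\infty$ be the final sum of old values in bin $\infty$. Every face value that leaves a bin becomes an old value elsewhere. Therefore
$$R:=\sum_j(Z_j-Z'_j)1_{\{\nu_j>0\}}=\sum_j(O_j-F_j)+O_\infty.$$
Let $D_j$ be the sum of $e(j,z)$ over the face values $z$ of the tokens in bin $j$ before round $j$, and put $D=\sum_jD_j$.

Condition on $Z'_1,\dots,Z'_{j-1}$ and on the face values in bins $j,\dots,n$ at that moment. By the claim and the definition of $e$, the conditional mean of $O_j-F_j$ is $D_j$. The variables $Z'_j,\dots,Z'_n$ depend only on these face values and on randomness independent of the past. Hence $E(O_j-F_j-D_j\mid Z')=0$. Since $O_\infty$ is independent of $Z'$ and $ER=0$, we obtain
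$$E(R\mid Z')=E(D-ED\mid Z').\tag{4.2}$$

*Size of the errors.* Write $D_j=D'_j+D''_j$ and $D=D'+D''$ according to $e=e'+e''$. Clearly $E|D''-ED''|\le2\lambda\|e''\|_{L^1(\mu)}$. The $D'_j$ have mean zero, but they are dependent because tokens are passed on. We use a forward–backward decomposition in the spirit of Lyons and Zheng [15]. Put
$$A_j=\nu_j\,e'(j,Z'_j).$$
Given the entire history before round $j$, the conditional mean of $A_j$ is $D'_j$. So the $A_j-D'_j$ are orthogonal, with second moments at most those of the $A_j$.

The $A_j$ are orthogonal as well. Indeed, for $k>j$, property $(*)$ shows that the centered vector $e'(j,Z'_j)$ is independent of $(\nu_j,A_k)$. It follows that
$$\|D'\|_{L^2}\le2\Big(\sum_jE|A_j|^2\Big)^{1/2}=2\sqrt{\lambda^2+\lambda}\;\|e'\|_{L^2(\mu)}.$$
The terms with $\nu_j=0$, which are missing from $R$, have total $L^1$ norm at most $2n\exp(-\lambda)\le2/N$. Together with (4.2), this yields
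$$E\Big|E\Big(\sum_j(Z_j-Z'_j)\,\Big|\,Z'\Big)\Big|\le2(\lambda+1)\delta(\Pi)+2/N.$$

*The forerunner.* Using fresh randomness, draw $Y'_j$ from the conditional law of $Y_j$ given $Z_j=Z'_j$. Let $\eta'$ have the increments $Y'_j$ on the pieces and the true increments on all other steps. By compatibility, $\eta'$ is a forerunner. The added randomness and the copied steps are independent of $(Z,Z')$. Hence (4.1) gives
$$E|B|\le2(\lambda+1)\delta(\Pi)+4/N.$$
Apply proposition 3.2 with $\beta$ equal to the minimum of this bound and $2$. □

### 4.2 A Dual Estimate

For an $\mathbb R^d$-valued function $g$ on the types, put
$$\bar g_j=\int g(j,\cdot)\,d\mu_j,\qquad\tilde g(j,z)=g(j,z)-\bar g_j,\qquad W_j(g)=\int|\tilde g(j,\cdot)|^2d\mu_j,$$
and let $W=\sum_jW_j$. The dual unit ball of our norm is
$$\mathcal G=\{g:\ \max_\tau|g(\tau)|\le1,\ W(g)\le1\}.$$
The finite-dimensional minimax theorem gives
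$$\delta(\Pi)=\max_{g\in\mathcal G}\Lambda_\Pi(g),\qquad\Lambda_\Pi(g):=\min_\gamma\Big(-\sum_\tau\mu(\tau)\,g(\tau)\cdot e_\gamma(\tau)\Big).\tag{4.3}$$
The function $\Lambda_\Pi$ is concave and vanishes at zero. It does not increase when $\Pi$ is refined, since refinement admits more plans. For a cell $s$, define its variance and its *$g$-weight* by
$$v_s=\sum_{s(j)=s}E|Z_j|^2,\qquad w_s=\sum_{s(j)=s}W_j(g).$$

**Proposition 4.2.** *For each $g\in\mathcal G$ there are numbers $\alpha_s\in[0,1]$ such that*
$$\sum_s\alpha_s^p\le C\log^4N\qquad\text{and}\qquad\Lambda_\Pi(g)\le C\sum_s\alpha_s\sqrt{v_sw_s}+C/N.$$

*Proof.* By linear programming duality there are functions $a,b\ge0$ on the types such that $a(\tau)+b(\tau')\ge g(\tau')\cdot z$ whenever $s(j)<s(j')$, and
$$\Lambda_\Pi(g)=\sum_\tau\mu(\tau)\big(g(\tau)\cdot z-a(\tau)-b(\tau)\big).$$
Put $\ell_\tau(y)=g(\tau)\cdot y-b(\tau)$. Let $f_s$ be the pointwise maximum of $0$ and all $\ell_{\tau'}$ with $s(j')>s$. Then $a(\tau)\ge f_{s(j)}(z)$, so that
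$$\Lambda_\Pi(g)\le\sum_jL_j,\qquad L_j:=\int\big(\ell_{(j,z)}(z)-f_{s(j)}(z)\big)\,\mu_j(dz).$$
Let $H_j=\int|\tilde g(j,z)|\,|z|\,\mu_j(dz)\le1$, and let $\bar b_j$ be the $\mu_j$-mean of $b(j,\cdot)$. Since $\mu_j$ has mean zero,
$$L_j\le H_j-\bar b_j-\int f_{s(j)}\,d\mu_j\le H_j.\tag{4.4}$$
Pieces with $L_j\le N^{-2}$ contribute at most $1/N$, and we discard them. We sort the remaining pieces into $O(\log N)$ groups according to the power of two $H\in(N^{-2},1]$ for which $H/2<H_j\le H$.

*Controlling the mean slopes.* Let $j,j'$ be in the same group, with $s(j)<s(j')$. By (4.4), we have $\bar b_{j'}\le H$ and $\int f_{s(j)}d\mu_j\le H$. Averaging the affine functions of piece $j'$, and using $f_{s(j)}\ge0$, gives $(\bar g_{j'}\cdot y)_+\le f_{s(j)}(y)+H$. As $\mu_j$ has mean zero,
$$\int|\bar g_{j'}\cdot z|\,\mu_j(dz)=2\int(\bar g_{j'}\cdot z)_+\,\mu_j(dz)\le4H.\tag{4.5}$$

We now use the exchange argument for barycentric spanners [1]. Visit the pieces of the group in decreasing order while maintaining a basis $u_1,\dots,u_d$, which initially is $H$ times the standard basis. If some coordinate of $\bar g_j$ in the current basis exceeds $2$ in absolute value, replace the corresponding basis vector by $\bar g_j$ and call the cell $s(j)$ *exceptional*.

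Each exchange at least doubles the absolute determinant. That determinant starts at $H^d$ and never exceeds $1$. Hence there are $O(\log N)$ bases per group and $O(\log^2N)$ exceptional cells altogether. For exceptional cells we set $\alpha_s=1$.

If $j$ lies in a nonexceptional cell, its basis consists of initial vectors and of mean slopes from strictly later cells. By construction and (4.5),
$$|\bar g_j\cdot y|\le2\sum_i|u_i\cdot y|\quad\text{for all }y,\qquad\int|u_i\cdot z|\,\mu_j(dz)\le4H\quad\text{for all }i.\tag{4.6}$$

*Classifying the types.* Let $\tau=(j,z)$ belong to such a piece. Let $G(\tau)$ be the least number in $\{H,2H,4H,\dots\}$ that is at least $|\tilde g(\tau)|$, and define the norm
$$|y|_\tau=G(\tau)|y|+2\sum_i|u_i\cdot y|.$$
Let $\rho(\tau)$ be the least number in the same set that is at least $|z|_\tau$. From (4.6) we obtain $|g(\tau)\cdot y|\le|y|_\tau$ for all $y$, and
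$$\int\rho(j,z)\,\mu_j(dz)\le H+2(H+2H_j+8dH)\le CH_j.\tag{4.7}$$

Types with $|z|>N^2$ contribute at most $N^{-2}$ to $L_j$, because the integrand is at most $|z|\le|z|^2/N^2$. For the other types, $G$ and $\rho$ each take $O(\log N)$ values. Put two of these types in the same *class* if they have the same group, basis, $G$ and $\rho$. There are $O(\log^4N)$ classes, and the norm $|\cdot|_\tau$ is the same throughout a class.

For a class $\kappa$ and a nonexceptional cell $s$, let $\alpha_{s,\kappa}\in[0,1]$ be the maximum of
$$\big(\ell_\tau(z)-f_s(z)\big)_+/\rho(\tau)$$
over the types of this class in this cell, or zero if there are none. Select one maximizer from each cell that meets the class. Apply lemma A.1 to the selected points $z/\rho$ and functions $y\mapsto g(\tau)\cdot y-b(\tau)/\rho$. Since $f_s$ dominates zero and all functions $\ell_{\tau'}$ from later cells, the lemma gives $\sum_s\alpha_{s,\kappa}^p\le C$.

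Set $\alpha_s=\max_\kappa\alpha_{s,\kappa}$ for nonexceptional cells. Then $\sum_s\alpha_s^p\le C\log^4N$. By (4.4) and (4.7), every retained piece satisfies
$$L_j\le C\alpha_{s(j)}H_j+N^{-2}.$$
Finally, $\sum_{s(j)=s}H_j\le\sqrt{v_sw_s}$ by the Cauchy–Schwarz inequality. □

### 4.3 Grids of Equal Variance

For $S\ge3$, call a grid *$S$-balanced* if it has at most $S$ blocks and every block of length at least two has variance at most $3/S$. Greedy cutting always produces such a grid.

**Theorem 4.3.** *Assume that $\eta$ has independent increments. Every $S$-balanced grid satisfies*
$$\operatorname{gap}(\Gamma)\le\begin{cases}C\,S^{-2/(d+2)}\log^4S&\text{if }d\ge2,\\ C\,S^{-1/2}\log^4S&\text{if }d=1.\end{cases}$$

*Proof.* Take the blocks of length at least two as pieces, each forming its own cell. If there are none, the gap is zero. Put $N=S$ and $q=\max\{p,2\}$. For $g\in\mathcal G$, the inequalities $\sum w_s\le1$, $\sum v_s\le1$ and $v_s\le3/S$ give
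$$\sum_s\alpha_s\sqrt{v_sw_s}\le\Big(\sum_s\alpha_s^2v_s\Big)^{1/2}\le\Big(\sum_s\alpha_s^qv_s\Big)^{1/q}\le\Big(\frac{C\log^4S}{S}\Big)^{1/q}.$$
By (4.3) and proposition 4.2, we have $\delta(\Pi)\le CS^{-1/q}\log^2S$. Proposition 4.1 completes the proof. □

### 4.4 The Scalar Case

For $d=1$, the last example of Sect. 3.2 shows that balanced grids cannot guarantee an exponent better than $1/2$. If the single steps are small, further refinement attains $2/3$.

**Theorem 4.4.** *Let $d=1$ and $0<\varepsilon\le1/3$. Assume that the increments are independent, each with variance at most $\varepsilon^2$. Then there is a grid, depending only on $\varepsilon$ and the law of $\eta$, that has at most $C\varepsilon^{-3/2}\log^3(1/\varepsilon)$ blocks and satisfies*
$$\operatorname{gap}(\Gamma)\le C\varepsilon\log^5(1/\varepsilon).$$

*Proof.* Put $h=\varepsilon^{3/2}$ and $N=\lceil3\varepsilon^{-2}\rceil$. Cut the whole horizon into at most $N$ pieces of variance at most $\varepsilon^2$. Group them into at most $2/h+1$ cells with $v_s\le h$.

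We claim that every partition $\Pi$ with $v_s\le h$ has a refinement $\Pi'$ with at most $Ch^{-1}\log^2N$ additional cells such that
$$\delta(\Pi')\le\tfrac12\delta(\Pi)+C\varepsilon\log^3N.\tag{4.8}$$
Applying this $\lceil\log_2(1/\varepsilon)\rceil$ times and invoking proposition 4.1 proves the theorem.

We may assume that $\delta:=\delta(\Pi)>0$. For refinements $\Sigma$ of $\Pi$, put
$$J(\Sigma)=\max_{g\in\mathcal G}\big(\Lambda_\Sigma(g)-\tfrac\delta2W(g)\big)\in[0,\delta].$$
We construct successive refinements $\Sigma_0=\Pi,\Sigma_1,\dots$ with maximizers $g^0,g^1,\dots$. In round $0$, cut every cell greedily into parts that are single pieces or have $g^0$-weight at most $h$. This adds at most $2/h$ cells.

In round $k\ge1$, call a cell of $\Sigma_k$ *heavy* if it contains several pieces and has $g^k$-weight $w>4h$. Cut each heavy cell greedily into parts that are single pieces or have $g^k$-weight at most $h$. Each such cut adds at most $2w/h$ cells. The procedure ends at some $\Sigma_r$ without heavy cells, where $r\le N$.

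To count the cells, recall that $\Lambda_{\Sigma_i}$ is concave and $W$ is a nonnegative quadratic form. For $i<k$, optimality of $g^i$ and the inequality $\Lambda_{\Sigma_k}\le\Lambda_{\Sigma_i}$ therefore imply
$$\tfrac\delta2W(g^k-g^i)\le J(\Sigma_i)-J(\Sigma_k).\tag{4.9}$$
A cell that is heavy in round $k$ was created in some round $i<k$ with $g^i$-weight at most $h$. Its $(g^k-g^i)$-weight is thus at least $(\sqrt w-\sqrt h)^2\ge w/4$. The number of cells added after round $0$ is consequently at most
$$\frac8h\sum_j\sum_{[i,k]}W_j(g^k-g^i),\tag{4.10}$$
where, for each piece $j$, the inner sum runs over a family of non-overlapping intervals in $[0,r]$.

We bound (4.10) by the Rademacher–Menshov argument. Split each $[i,k]$ into $O(\log N)$ dyadic intervals and apply the Cauchy–Schwarz inequality. For fixed $j$, no dyadic interval occurs twice. By (4.9), the $W$-values of the increments over all dyadic intervals of one length sum to at most $2$. There are $O(\log N)$ lengths, so (4.10) is at most $Ch^{-1}\log^2N$.

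It remains to check (4.8) for $\Pi'=\Sigma_r$. We have
$$\delta(\Pi')\le\delta/2+J(\Pi')\le\delta/2+\Lambda_{\Pi'}(g^r),$$
and we apply proposition 4.2 to $g^r$. Cells with several pieces satisfy $\sqrt{v_sw_s}\le2h$, and these numbers sum to at most one. By Hölder's inequality, their contribution to $\sum_s\alpha_s\sqrt{v_sw_s}$ is at most
$$\Big(2h\sum_s\alpha_s^{3/2}\Big)^{2/3}\le C\varepsilon\log^3N.$$
Cells with one piece have $v_s\le\varepsilon^2$ and contribute at most $\varepsilon(\sum_s\alpha_s^2)^{1/2}\le C\varepsilon\log^2N$. This proves (4.8). □

## 5 Limits of Stage-Aggregation

The instances in this section are linear programs with finitely many scenarios. We estimate $V^\downarrow(\Gamma)-V$ from below, so the conclusions persist if $V^\uparrow$ is replaced by any other valid lower bound.

### 5.1 Independent Increments

**Theorem 5.1.** *For each $d\ge1$ there is $c_d>0$ with the following property. For every $0<\varepsilon\le1/4$ there is a linear instance with independent increments, satisfying (C1)–(C3), such that every grid with at most $c_d\,\varepsilon^{-1-d/2}$ blocks has*
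$$V^\downarrow(\Gamma)-V\ge\varepsilon/1536.$$
*The variances of the individual increments can be made arbitrarily small.*

*Proof.* Choose a maximal $\sqrt\varepsilon$-separated subset of $\{a\in\mathbb R^d:1/2\le|a|\le1\}$. It has $k\ge2$ points, and comparison of volumes gives $k\ge\varepsilon^{-d/2}/C$. Put $R=\lfloor1/\varepsilon\rfloor$ and $n=kR$. Then $n\ge8$ and $n\ge\varepsilon^{-p}/C$. It suffices to treat grids with at most $n/2$ blocks.

For any integer $m\ge1$, divide the stages $1,\dots,nm$ into $n$ *phases* of length $m$. Assign the $k$ points to the phases cyclically, and let $a_t$ be the point assigned to stage $t$. Put $T=nm+1$ and $a_T=0$. Let $\chi_1,\dots,\chi_{nm}$ be independent Bernoulli variables with mean $q=1/(2nm)$, let $\chi_T=0$, and define
$$X_t=\sum_{u\le t}\chi_ua_u,\qquad\eta_t=X_t-EX_t,\qquad b_t=a_t-EX_t.$$
Each increment has variance at most $q$, and the total variance is at most $1/2$. Let $K$ be the unit simplex in the variables $x_1,\dots,x_T$, and set
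$$c_t(x^t,y)=\frac{x_t}3\Big(|b_t|^2-2b_t\cdot y+E|\eta_t|^2+\frac t{8T}\Big).$$
Condition (C2) holds because $|b_t|\le3/2$.

An adapted strategy defines the randomized stopping time $\tau=\min\{t:x_1+\dots+x_t\ge U\}$, where $U$ is an independent uniform variable. Since $|\eta_t|^2-E|\eta_t|^2$ is a martingale, the strategy has expected cost
$$\frac13E\Big(|X_\tau-a_\tau|^2+\frac\tau{8T}\Big).$$
For a delayed strategy this is also its cost in the problem $V^\downarrow$, because the costs are affine in the data.

Let $\sigma$ be the first stage with $\chi_\sigma=1$, or $T$ if there is none. Then $X_\sigma=a_\sigma$. Comparing with the strategy that stops at $\sigma$, we see that the cost of $\tau$ exceeds $V$ by at least $\frac13E\Delta$, where
$$\Delta=|X_\tau-a_\tau|^2+\frac{\tau-\sigma}{8T}.$$
If $\tau<\sigma$, then $\Delta\ge\frac14-\frac18$. In particular, $\Delta\ge0$ always.

Call a phase *free* if it contains no grid point. At least $n/2$ phases are free. The probability that exactly one jump occurs, and that it occurs in a free phase, is at least
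$$\tfrac n2\,mq\,(1-q)^{nm-1}\ge\tfrac18.$$
For a delayed strategy, the event that $\tau$ lies in a given free phase is independent of the jumps in that phase. So $\tau$ and $\sigma$ lie in the same free phase with probability at most $mq\le1/16$. With probability at least $1/16$, therefore, there is exactly one jump and $\tau$ lies outside its phase.

On this event there are three cases. If $\tau<\sigma$, then $\Delta\ge1/8$. If $\tau>\sigma$ and $a_\tau\ne a_\sigma$, then $\Delta\ge\varepsilon$. If $\tau>\sigma$ and $a_\tau=a_\sigma$, then $\tau-\sigma\ge(k-1)m$, which gives $\Delta\ge1/(32R)\ge\varepsilon/32$. Thus $\frac13E\Delta\ge\varepsilon/1536$ for every delayed strategy. □

### 5.2 Markov-Martingale Processes

Without independence, a negligible move of the data can announce when the important moves will occur. This defeats every small deterministic grid.

**Theorem 5.2.** *For every $n\ge2$ there is a linear instance with $d=1$, $T=2n+1$ and $|\eta_t|\le1$, satisfying (C1)–(C3), such that every grid with at most $n/2$ blocks has*
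$$V^\downarrow(\Gamma)-V\ge1/20.$$

*Proof.* Choose distinct numbers $u_1,\dots,u_n\in[-\frac1{100},\frac1{100}]$ with sum zero. Let $k$ be uniform on $\{1,\dots,n\}$, and let $\sigma_1,\sigma_2$ be fair signs, all independent. For $t\ge1$ put
$$\eta_t=u_k+\tfrac14\sigma_11_{\{t\ge1+k\}}+\tfrac12\sigma_21_{\{t\ge T+1-k\}}.$$
This is a martingale. It is Markov because $\eta_t$ determines the path up to time $t$.

At stage $1$ a vector $y$ in the unit simplex of $\mathbb R^n$ is selected. The later decisions are scalars subject to
$$|x_{1+j}|\le y_j/2,\qquad|x_{T+1-j}|\le y_j/2\qquad(j=1,\dots,n).$$
The total cost is $\sum_{t\ge2}x_t\eta_t$, which satisfies (C2).

The conditional mean $m_k(t)=E(|\eta_t|\mid k)$ is at most $\frac1{100}$ before the first sign is revealed. It equals $\frac14$ from then until the second sign is revealed, and $\frac12$ afterwards. Choosing $y_k=1$ shows that $V\le-\frac38$.

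Given $k$, the expected profit of a delayed strategy is at most
$$\tfrac12\max_j\big[m_k({\downarrow}(1+j))+m_k({\downarrow}(T+1-j))\big].$$
The first term in brackets is at most $\frac14$, and the second is at most $\frac12$. Suppose now that $1+k\notin\Gamma$. For $j\le k$ the first term is then at most $\frac1{100}$, and for $j>k$ the second is at most $\frac14$. The profit is therefore at most $0.255$. This case has probability at least $\frac12$, so $V^\downarrow-V\ge\frac12(0.375-0.255)\ge\frac1{20}$. □

## 6 Conclusions

For programs with deterministic constraints and Lipschitz random costs, the efficiency of stage-aggregation depends on the temporal structure of the data. The Markov-martingale property makes the bounds of [12] valid, but it does not make them close. Independent increments give a guarantee that is free of the horizon and of the decision space. For $d\ge2$, theorems 4.3 and 5.1 place the worst-case number of dates needed for a gap of $\varepsilon$ between constant multiples of
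$$\varepsilon^{-1-d/2}\qquad\text{and}\qquad\varepsilon^{-1-d/2}\log^{2d+4}(1/\varepsilon).$$
The upper estimate is attained by a grid computed from the variances alone. If the increments are also identically distributed, the dependence on $d$ disappears when the dates are concentrated near the start of the horizon as in theorem 3.3.

Two points remain open. We do not know whether the logarithmic factors are necessary. For $d=1$ without a restriction on the individual increments, our results only place the exponent of $1/\varepsilon$ between $3/2$ and $2$.

## A Chains of Affine Functions

The following lemma limits how often an affine function in a sequence can rise appreciably above all its successors. Its proof adapts to Moreau envelopes the passage to a parallel body used in polyhedral approximation by Dudley [6] and by Bronshtein and Ivanov [5].

**Lemma A.1.** *Let $|\cdot|_\circ$ be any norm on $\mathbb R^d$. For $i=1,\dots,k$, let $|z_i|_\circ\le1$ and $\ell_i(y)=g_i\cdot y-b_i$, where $b_i\ge0$ and $|g_i\cdot y|\le|y|_\circ$ for all $y$. Put*
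$$F_i=\max\{0,\ell_i,\dots,\ell_k\},\qquad F_{k+1}=0,\qquad\alpha_i=\ell_i(z_i)-F_{i+1}(z_i).$$
*Then $\sum_i(\alpha_i)_+^{1+d/2}\le C$, where $C$ depends only on $d$.*

*Proof.* Note that $\alpha_i\le1$. By John's theorem, after a linear change of variables the unit ball of $|\cdot|_\circ$ lies between the Euclidean balls of radii $1$ and $\sqrt d$. Then $|z_i|\le\sqrt d$ and $|g_i|\le1$. Define
$$\phi_i(y)=\min_u\big(F_i(u)+\tfrac12|y-u|^2\big).$$
We have $|y|\ge\phi_1(y)\ge\dots\ge\phi_{k+1}(y)=0$. From $F_i\ge\ell_i$, and from the choice $u=z_i$, respectively,
$$\phi_i(y)\ge\ell_i(y)-\tfrac12|g_i|^2,\qquad\phi_{i+1}(y)\le F_{i+1}(z_i)+\tfrac12|y-z_i|^2.$$
Subtracting and using $\phi_i\ge\phi_{i+1}$ gives
$$\phi_i(y)-\phi_{i+1}(y)\ge\big(\alpha_i-\tfrac12|y-z_i-g_i|^2\big)_+.$$
The right hand side vanishes outside the ball $|y|\le\sqrt d+3$. Its integral equals $(\alpha_i)_+^{1+d/2}$ times a positive constant depending only on $d$. Integrate over this ball and sum over $i$. The left hand sides telescope to at most the integral of $|y|$ over the ball. □
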